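# Fast Rates for $\mathcal H_\infty$ Control Hold When Causality Is Free

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast the sub-optimality gap of an $\mathcal H_\infty$ controller can decay with the error $\varepsilon$ of the model used to design it. The answer depends on whether a controller that knows the whole disturbance in advance can beat the best causal controller. For almost every fully observed system, the optimal rate is $\varepsilon^2$ if it cannot and $\varepsilon$ if it can. The certainty equivalent Riccati controller attains the optimal rate in both cases. Both cases occur on open sets of systems in every dimension, and the lower bounds hold against all nonlinear and adaptive controllers. For almost every partially observed system, the same criterion decides whether a quadratic rate is possible. This answers the $\mathcal H_\infty$ part of a question of Mania, Tu, and Recht.

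## 1 Introduction

The simplest way to control an unknown system is to estimate a model and apply a controller that is optimal for the estimate. Mania, Tu, and Recht [17] proved that for linear quadratic (LQ) control this *certainty equivalent* controller loses only $O(\varepsilon^2)$ when the model error is $\varepsilon$. The robust synthesis of Dean et al. [6] was known to lose $O(\varepsilon)$, but it also applies to objectives such as $\mathcal H_\infty$ and $\mathcal L_1$. The authors of [17] asked whether fast rates are possible for these other objectives.

The LQ rate comes from smoothness of the cost at its minimizer. The $\mathcal H_\infty$ cost is a maximum over frequencies, and optimization tends to flatten that maximum. One might therefore expect a linear rate for all but exceptional systems.

We show that the systems split into two classes, each with nonempty interior. Say that *causality is free* if advance knowledge of the disturbance does not improve the optimal $\mathcal H_\infty$ cost. Outside a set of measure zero, a fast rate is possible if and only if causality is free.

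When causality is free, the cost is set by a worst frequency, where the controller solves a least squares problem. A small error in that solution has a second order effect. When causality is not free, every optimal closed loop has the same gain at all frequencies, and a model error tilts this flat gain. The cost of a fixed controller responds to the largest tilt, while the optimal cost responds only to an average. The difference is of first order.

Section 2 gives the result for state feedback and proves the upper bound. Section 3 treats output feedback. Section 4 proves the lower bounds. Sections 5 and 6 discuss related work and open questions.

## 2 Main Results for State Feedback

Fix positive definite cost matrices $Q$ and $R$. The unknown parameter is $\theta=(A,B)\in\mathbb R^{n\times n}\times\mathbb R^{n\times d}$, and the system is
$$x_{t+1}=Ax_t+Bu_t+w_{t+1},\qquad x_0=w_0 .$$
A *controller* $K$ is any rule that chooses $u_t$ from $x_0,\dots,x_t$. It may be nonlinear, time-varying, or adaptive. Put $v_t=(Q^{1/2}x_t,R^{1/2}u_t)$. The cost $J(\theta,K)$ is the least constant such that $\|v\|\le J\|w\|$ for all $w\in\ell^2$. Let
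$$\gamma(\theta)=\inf_KJ(\theta,K),\qquad \operatorname{gap}(\theta,K)=J(\theta,K)-\gamma(\theta).$$
We write $|\cdot|$ for the Euclidean norm of a vector or parameter, and $\|\cdot\|$ for $\ell^2$ and operator norms.

A noncausal controller sees all of $w$ and may act before time zero. It solves a separate least squares problem at each frequency, so its optimal cost $\gamma_{\rm nc}\le\gamma$ satisfies
$$\gamma_{\rm nc}(\theta)^{-2}=\min_{|z|=1}\lambda_{\min}\big((I-zA)Q^{-1}(I-zA)^*+BR^{-1}B^\top\big).$$
Causality is free when $\gamma=\gamma_{\rm nc}$.

**Assumption 1.** The pair $(A,B)$ is stabilizable and $[A\ \ B]$ has rank $n$.

This condition is open and follows from controllability, so it holds almost everywhere.

We use the standard Riccati solution of the problem [2, Chapter 3]. A level $g>0$ exceeds $\gamma(\theta)$ if and only if
$$P=Q+A^\top\Lambda^{-1}A,\qquad \Lambda=P^{-1}-g^{-2}I+BR^{-1}B^\top \tag{1}$$
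has a solution with $0\prec P\prec g^2I$ and $P^{-1}\Lambda^{-1}A$ stable. This solution is unique, and it is nondecreasing as $g$ decreases. The associated controller is $u_t=-R^{-1}B^\top\Lambda^{-1}Ax_t$.

Let $P(\theta)$ and $K(\theta)$ be the limits of the solution and the gain as $g\downarrow\gamma(\theta)$; they exist by Lemma 1 below. Given an estimate $\hat\theta$, the certainty equivalent controller is the static gain $K(\hat\theta)$.

**Theorem 1.** *For Lebesgue almost every $\theta_\star$ the following hold, with*
$$\alpha=\begin{cases}2&\text{if }\gamma(\theta_\star)=\gamma_{\rm nc}(\theta_\star),\\ 1&\text{if }\gamma(\theta_\star)>\gamma_{\rm nc}(\theta_\star).\end{cases}$$

*(a) There is a constant $C$ such that, for all $\theta$ and $\hat\theta$ in a neighborhood of $\theta_\star$,*
$$\operatorname{gap}(\theta,K(\hat\theta))\le C|\hat\theta-\theta|^\alpha .$$

*(b) There are $c>0$ and a unit direction $\eta$ such that, for all small $\varepsilon>0$,*
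$$\inf_K\big[\operatorname{gap}(\theta_\star,K)+\operatorname{gap}(\theta_\star+\varepsilon\eta,K)\big]\ge c\,\varepsilon^\alpha .$$

*When $\gamma(\theta_\star)>\gamma_{\rm nc}(\theta_\star)$, both claims hold for every $\theta_\star$ satisfying Assumption 1.*

Part (b) applies even to a designer who knows that the system is one of two given candidates. Certainty equivalence matches it without knowing $\varepsilon$ or $\alpha$. The following cases, verified at the end of Section 2.2, show that both exponents occur.

**Case: scalar systems.** For $n=d=1$ and $Q=R=1$, causality is free exactly when $a^2+b^2\le|a|$. The fast region is a pair of discs.

**Case: stable dynamics and weak actuation.** If $A$ is stable and invertible, causality is free throughout a neighborhood of $(A,0)$.

**Case: strongly unstable dynamics.** If $\sigma_{\min}(A)>2$, causality is not free, for any $B$, $Q$, and $R$.

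### 2.1 Comparison to Theorem 2 of Mania et al.

Theorem 2 of [17] gives a quadratic rate for every controllable LQ problem, where the optimal gain is unique. An $\mathcal H_\infty$ problem can have many optimal controllers, and the choice among them matters.

For example, take $Q=R=1$ and $\hat\theta=(\frac12,\frac1{14})$, which lies inside the fast region and has $\gamma^2=98/25$. With $z$ denoting the delay, the controller $u=\frac{43-49z}{35+7z}x$ gives the closed loop
$$\frac{(35+7z,\ 43-49z)}{35-95z/7}.$$
Its squared norm is $98/25$ at every frequency, so the controller is optimal for $\hat\theta$. On the system $(\frac12-\varepsilon,\frac1{14})$, the denominator at $z=-1$ drops by $28\varepsilon$, while the optimal cost decreases. This optimal controller therefore has a linear gap.

**End-to-end guarantees.** Suppose that we observe $N$ transitions $x_i^+=Ax_i+Bu_i+\xi_i$ with independent noise $\xi_i\sim\mathcal N(0,I)$. The optimal statistical rate is $1/N$ when causality is free and $1/\sqrt N$ otherwise.

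**Corollary 1.** *Let $\theta_\star$ and $\alpha$ be as in Theorem 1.*

*(a) If the pairs $(x_i,u_i)$ are independent standard Gaussians, least squares followed by certainty equivalence has gap $O_{\mathbb P}(N^{-\alpha/2})$, uniformly near $\theta_\star$.*

*(b) Consider any adaptive experiment with $\mathbb E_{\theta_\star}\sum_i|(x_i,u_i)|^2\le\beta N$, and any method that outputs a controller. For large $N$, there is a system within distance $(\beta N)^{-1/2}$ of $\theta_\star$ on which the gap is at least $\frac c2(\beta N)^{-\alpha/2}$ with probability at least $1/4$.*

*Proof.* The least squares error is $O_{\mathbb P}(N^{-1/2})$, and its law does not depend on $\theta$. This gives (a). For (b), take $\varepsilon=(\beta N)^{-1/2}$ in Theorem 1(b). The two laws of the data have relative entropy at most $\beta N\varepsilon^2/2=1/2$, and hence total variation distance at most $1/2$. No controller has gap below $c\varepsilon^\alpha/2$ on both systems, so the two failure probabilities sum to at least $1/2$. ∎

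### 2.2 Proof of the upper bound in Theorem 1

We identify sequences with power series in $z$, and $\ell^2$ with the Hardy space $\mathcal H_2$. The symbol $\int$ denotes the average over the unit circle. The dynamics read $w=Gv$, where
$$G(z)=G_0+zG_1,\qquad G_0=[Q^{-1/2}\ \ 0],\qquad G_1=-[AQ^{-1/2}\ \ BR^{-1/2}].$$
Let $T_G$ be multiplication by $G$ on $\ell^2$. Put $\lambda=\gamma^{-2}$ and $S=GG^*-\lambda I$, and note that $\gamma_{\rm nc}^{-2}=\min_{|z|=1}\lambda_{\min}(GG^*)$.

We first record three facts. They hold for any stable real rational $G$ that has a stable right inverse and satisfies $G(0)=[D_0\ \ 0]$ with $D_0$ invertible.

**Trajectories can be reused.** The set of signals $v$ consistent with a controller does not depend on the plant. The map $v\mapsto Gv$ is a bijection from this set onto all sequences, with a causal inverse. Hence, if $K$ produces a nonzero $v\in\ell^2$ on one plant, then on any other plant $G'$,
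$$J(G',K)^{-1}\le\|G'v\|/\|v\|. \tag{2}$$

**The optimal cost is spectral.** Leech's theorem [14] states that if $G,V\in\mathcal H_\infty$ and $T_GT_G^*\succeq T_VT_V^*$, then $G\Psi=V$ for some $\Psi\in\mathcal H_\infty$ with $\|\Psi\|_\infty\le1$. For real data, we may take real parts of the coefficients of $\Psi$.

A right inverse $\Phi\in\mathcal H_\infty$ of $G$ is the closed loop of a linear controller, since its upper block is invertible at $z=0$. Also, no controller beats the least norm solution of $T_Gv=w$. Taking $V$ to be a multiple of $I$ shows that $\lambda=\min\operatorname{spec}(T_GT_G^*)$. Thus, for $\psi\in\ell^2$,
$$0\le\|T_G^*\psi\|^2-\lambda\|\psi\|^2=\int\psi^*S\psi-\|[G^*\psi]_-\|^2, \tag{3}$$
where $[\cdot]_-$ keeps the negative powers of $z$. In particular $S\succeq0$. Causality is free exactly when $S$ is singular somewhere on the circle.

**Linear controllers act as projections.** Let $\Phi\in\mathcal H_\infty$ be a right inverse of a model $\hat G$, and let $\Pi(z)$ be the orthogonal projection onto the range of $\Phi(z)$. If $\|G-\hat G\|_\infty\|\Phi\|_\infty<1$, the same controller has closed loop $\Phi(G\Phi)^{-1}$ on $G$. Therefore
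$$J(G,K)^{-2}=\operatorname*{ess\,inf}_{|z|=1}\lambda_{\min}(G\Pi G^*). \tag{4}$$
If $K$ is optimal for $\hat G$ and $\|G-\hat G\|_\infty\le\varepsilon$ is small, it follows that
$$J(G,K)^{-1}\ge\gamma(\hat G)^{-1}-\varepsilon\ge\gamma(G)^{-1}-2\varepsilon. \tag{5}$$

It is convenient to measure sub-optimality by $r=\lambda-J^{-2}$. We always have $\operatorname{gap}\ge\gamma^3r/2$, and $\operatorname{gap}\le\gamma^3r$ when $r\le\lambda/2$.

**Lemma 1.** *Under Assumption 1, the limits $P=P(\theta)$ and $K=K(\theta)$ exist, and $A+BK$ is stable. Put*
$$E=P^{-1}-\lambda I\succeq0,\qquad Y=E+G_1G_1^\top\succ0,\qquad F=Y^{-1}AQ^{-1}.$$
*If $\Pi$ is the projection associated with $K$, then on the unit circle*
$$S=(I-zF)^*Y(I-zF),\qquad G_0(G_0^\top+G_1^\top F)=P^{-1}, \tag{6}$$
$$G\Pi G^*-\lambda I\succeq(I-zF)^*E(I-zF). \tag{7}$$
*In particular, $K$ is optimal for $\theta$.*

*Proof.* First work at a level $g>\gamma$, with $g^{-2}$ in place of $\lambda$. Then $Y=\Lambda+AQ^{-1}A^\top$. The Woodbury identity applied to (1) gives
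$$P^{-1}=Q^{-1}-F^\top YF,\qquad F=\Lambda^{-1}AP^{-1}.$$
Both identities in (6) follow by expansion.

Put $A_K=A+BK=E\Lambda^{-1}A$ and $Q_K=Q+K^\top RK$. Then $P=Q_K+A_K^\top E^{-1}A_K$. This is (1) for the data $(A_K,0,Q_K)$, and the corresponding matrix $E^{-1}A_KP^{-1}$ is the same $F$. Since $G\Pi G^*=(I-zA_K)Q_K^{-1}(I-zA_K)^*$, the factorization just proved gives
$$G\Pi G^*-g^{-2}I=(I-zF)^*(E+A_KQ_K^{-1}A_K^\top)(I-zF).$$
This implies (7). Moreover $E^{-1}\succeq P$, so $P\succeq Q+A_K^\top PA_K$.

As $g\downarrow\gamma$, the matrix $P$ is monotone and bounded, and $Y\succeq G_1G_1^\top\succ0$. Hence $P$, $F$, and $K=-R^{-1}B^\top FP$ converge. Relations (6) and (7) pass to the limit. So does the Lyapunov inequality, which gives stability. ∎

By (6), causality is free exactly when $F$ has an eigenvalue of modulus one. The next lemma, proved in Appendix A, says that this almost never coincides with singularity of $E$.

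**Lemma 2.** *For almost every $\theta$ with $\gamma=\gamma_{\rm nc}$, we have $E\succ0$.*

We can now prove Theorem 1(a). For $\alpha=1$ it follows from Lemma 1 and (5), so let $\alpha=2$.

By (1), the functions $\lambda(\theta)$ and $P(\theta)$ are semialgebraic. They are therefore analytic outside a closed null set [4]. We may assume that they are analytic near $\theta_\star$ and, by Lemma 2, that $E\succ0$ there. Then (6) and (7) give a constant $c_0\in(0,1]$ such that
$$\hat G\Pi\hat G^*\succeq\hat\lambda I+c_0\hat S$$
for all $\hat\theta$ near $\theta_\star$. Here hats refer to $\hat\theta$, and $\Pi$ belongs to $K(\hat\theta)$.

Let $\Delta=G-\hat G$, $\varepsilon=\|\Delta\|_\infty$, and $\tau=2/c_0$. Fix $z$ on the circle and a unit vector $\psi$. Put $a=\hat G^*\psi$, $e=\Delta^*\psi$, and $s=|a|^2-\hat\lambda\ge0$. We have $|\Pi a|^2\ge\hat\lambda+2s/\tau$ and $|(I-\Pi)a|^2\le s$. Therefore
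$$
\begin{aligned}
|\Pi(a+e)|^2&\ge\hat\lambda+2s/\tau+2\operatorname{Re}a^*e-2\varepsilon\sqrt s\\
&\ge\hat\lambda+s/\tau+2\operatorname{Re}a^*e-\tau\varepsilon^2\\
&\ge\hat\lambda+\tau^{-1}\big(|a+\tau e|^2-\hat\lambda\big)-2\tau\varepsilon^2 .
\end{aligned}
$$
The function $\hat G+\tau\Delta$ represents the extrapolated system $\theta'=\hat\theta+\tau(\theta-\hat\theta)$, so $|a+\tau e|^2\ge\lambda(\theta')$. By (4) and Taylor's theorem,
$$J(\theta,K(\hat\theta))^{-2}\ge\hat\lambda+\tau^{-1}\big(\lambda(\theta')-\hat\lambda\big)-2\tau\varepsilon^2\ge\lambda(\theta)-O(|\theta-\hat\theta|^2).$$
This proves Theorem 1(a). ∎

It remains to verify the three cases. For scalar systems, $\gamma_{\rm nc}^{-2}=(1-|a|)^2+b^2$ and
$$\|T_G^*\psi\|^2-\gamma_{\rm nc}^{-2}\|\psi\|^2=(|a|-a^2-b^2)\psi_0^2+|a|\sum_{t\ge1}\big(\psi_t-\operatorname{sgn}(a)\psi_{t-1}\big)^2 .$$
The last term can be made arbitrarily small with $\psi_0=1$, which gives the criterion.

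If $A$ is stable and invertible and $B=0$, then (1) keeps $\Lambda^{-1}=E^{-1}$ bounded, so $E\succ0$. As explained in Section 3, this makes causality free in a neighborhood.

Finally, sequences supported at time zero give $\lambda\le\|Q\|^{-1}$. If $\sigma_{\min}(A)>2$, then $\gamma_{\rm nc}^{-2}\ge(\sigma_{\min}(A)-1)^2\|Q\|^{-1}>\lambda$.

## 3 Main Results for Output Feedback

We now consider plants in innovations form, with parameter $\theta=(A,B,C,L,D)$:
$$x_{t+1}=Ax_t+Bu_t+LDw_t,\qquad y_t=Cx_t+Dw_t,\qquad x_0=0 .$$
We assume that $(A,B)$ is stabilizable, $A-LC$ is stable, and $D$ is invertible. As in [17], the observer gain $L$ is among the estimated parameters. A controller chooses $u_t$ from $y_0,\dots,y_t$. The cost is the gain from $w$ to $v=(Q^{1/2}y,R^{1/2}u)$.

Solving for $w$ gives $w=Gv$, where
$$G(z)=[D_0\ \ 0]+zC_0(I-zA_0)^{-1}[L_0\ \ B_0], \tag{8}$$
$$A_0=A-LC,\quad B_0=BR^{-1/2},\quad C_0=-D^{-1}C,\quad L_0=LQ^{-1/2},\quad D_0=D^{-1}Q^{-1/2}.$$
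Thus (2)–(5) apply, and we define $\gamma_{\rm nc}$ and $S$ from $G$ as before. State feedback corresponds to $C=D=I$ and $L=A$.

We need a rule for choosing among the optimal controllers of the model. For $\delta\in(0,1]$, call a right inverse $\Phi\in\mathcal H_\infty$ of $\hat G$, and its controller, *$\delta$-matched* if
$$(\Phi^*\Phi)^{-1}\succeq\hat\lambda I+\delta\hat S(\hat S+\delta I)^{-1}\quad\text{a.e. on the circle.} \tag{9}$$
Call it $0$-matched if it is optimal for $\hat G$.

The noncausal controller has $(\Phi^*\Phi)^{-1}=\hat\lambda I+\hat S$. So (9) asks for an optimal controller that nearly matches the noncausal one wherever $\hat S\ll\delta$. For fixed $\delta$ this is a weighted $\mathcal H_\infty$ feasibility problem, and it becomes harder as $\delta$ grows.

Our meta theorem has explicit constants and allows the plant and the model to have different orders.

**Theorem 2.** *Suppose that $\|G-\hat G\|_\infty\le\varepsilon$, and let $\Gamma=\max\{1,\|G\|_\infty,\|\hat G\|_\infty\}$. If $K$ is $\delta$-matched for $\hat G$ with $\delta>0$, then*
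$$\operatorname{gap}(G,K)\le26\,\gamma(G)^3\,\Gamma^2\,\frac{\varepsilon^2}{\delta},$$
*provided that this bound is at most $\gamma(G)/2$.*

Let $\delta(\hat\theta)$ be the supremum of the feasible $\delta\in[0,1]$. In this section, the certainty equivalent controller $K(\hat\theta)$ is any $\delta(\hat\theta)/2$-matched controller. It is optimal for the model and does not depend on $\varepsilon$.

Let $\kappa(\theta)$ be the least constant such that $\|[G^*\psi]_-\|^2\le\kappa\int\psi^*S\psi$ for all $\psi\in\ell^2$. By (3), $\kappa\le1$. Say that causality is *strictly free* if $\kappa<1$ and $\det S\not\equiv0$.

**Theorem 3.** *Fix the state, input, and output dimensions.*

*(a) If causality is strictly free at $\theta_\star$, then $\gamma=\gamma_{\rm nc}$ in a neighborhood of $\theta_\star$. For all $\theta,\hat\theta$ in that neighborhood,*
$$\operatorname{gap}(\theta,K(\hat\theta))\le O(|\hat\theta-\theta|^2).$$

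*(b) If $\gamma(\theta_\star)>\gamma_{\rm nc}(\theta_\star)$, then both conclusions of Theorem 1 hold with $\alpha=1$.*

*(c) Almost every $\theta_\star$ falls under (a) or (b).*

Part (b) follows from (5) and Proposition 1 below. Theorem 2 and parts (a) and (c) are proved in Appendix C.

For state feedback, $\|[G^*\psi]_-\|=|G_1^\top\psi_0|$, and (6) gives $\int\psi^*S\psi\ge\psi_0^*(E+G_1G_1^\top)\psi_0$. Hence $E\succ0$, which means $\|P\|<\gamma^2$, implies that causality is strictly free. The matched controller has a fast rate at every such system, with no exceptional set.

## 4 Perturbation Theory for Lower Bounds

The following two propositions complete the proof of Theorem 1.

**Proposition 1.** *Suppose that $\gamma(\theta_\star)>\gamma_{\rm nc}(\theta_\star)$, either in the setting of Section 2 under Assumption 1 or in the setting of Section 3. Then the conclusion of Theorem 1(b) holds with $\alpha=1$.*

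**Proposition 2.** *In the setting of Section 2, the conclusion of Theorem 1(b) holds with $\alpha=2$ for almost every $\theta_\star$ with $\gamma(\theta_\star)=\gamma_{\rm nc}(\theta_\star)$.*

In both proofs, $G$, $T=T_G$, and $\lambda$ refer to $\theta_\star$, while $G_\varepsilon$ and $\lambda_\varepsilon$ refer to $\theta_\star+\varepsilon\eta$. We have $G_\varepsilon=G+\varepsilon\Delta_\eta+O(\varepsilon^2)$ in $\mathcal H_\infty$, where $\Delta_\eta$ is linear in $\eta$. For an arbitrary controller $K$, put
$$r=\lambda-J(G,K)^{-2},\qquad r_\varepsilon=\lambda_\varepsilon-J(G_\varepsilon,K)^{-2}.$$
It suffices to show that $r+r_\varepsilon\ge c\varepsilon^\alpha$, and we may assume $r\le\lambda/2$. No implied constant depends on $K$.

### 4.1 Proof of Proposition 1

The Hankel operator $\psi\mapsto[G^*\psi]_-$ has finite rank, and $S\succ0$ on the circle. By (3), $\lambda$ is therefore an isolated eigenvalue of $TT^*$ with finite multiplicity. Call its real unit eigenvectors *ground states*.

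For a ground state $\psi$, put $\zeta=T^*\psi$, so that $G\zeta=\lambda\psi$. Then $S\psi=G[G^*\psi]_-$, which shows that $\psi$ and $\zeta$ are rational with no poles on the circle. For $j\ge0$,
$$\langle\zeta,z^j\zeta\rangle=\langle\psi,z^jG\zeta\rangle=\lambda\langle\psi,z^j\psi\rangle .$$
Hence $|\zeta|^2=\lambda|\psi|^2$ on the circle.

Away from the zeros of $\psi$, define the *sensitivity* $s_\psi(z)$, a vector in parameter space, by
$$\langle s_\psi(z),\eta\rangle=\frac{\operatorname{Re}\,\psi(z)^*\Delta_\eta(z)\zeta(z)}{|\psi(z)|^2}.$$
It is bounded and continuous, and $s_\psi(\bar z)=s_\psi(z)$.

**Lemma 3.** *The sensitivity of a ground state is never constant on the circle.*

*Proof.* For state feedback, (3) and (6) give
$$0=\psi_0^\top E\psi_0+\sum_{t\ge1}|Y^{1/2}(\psi_t-F\psi_{t-1})|^2 .$$
Thus $\psi_{t+1}=F\psi_t$ and $\zeta_t=(G_0^\top+G_1^\top F)\psi_t$. The direction $\eta=(-P,0)$ has $\Delta_\eta=zPG_0$. By (6), $\Delta_\eta\zeta=z\psi$, so $\langle s_\psi(z),\eta\rangle=\operatorname{Re}z$.

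For output feedback, differentiating (8) with respect to $D$ and $L$ yields all perturbations of the form
$$\Delta=\big(\Xi_0+zC_0(I-zA_0)^{-1}\Xi_1\big)G,$$
where $\Xi_0$ and $\Xi_1$ are real matrices. Suppose that $s_\psi$ is constant. Varying $\Xi_0$ shows that $\operatorname{Re}(\psi\psi^*)/|\psi|^2$ is constant. Since $\psi$ is real rational, letting $z\to1$ identifies the constant as $\xi\xi^\top$ for a real unit vector $\xi$. Hence $\psi$ is a scalar function times $\xi$.

Varying $\Xi_1$ now shows that $z\xi^\top C_0(I-zA_0)^{-1}\Xi_1\xi$ has constant real part on the circle. This function is analytic and vanishes at zero, so it is identically zero. Thus $\xi^\top C_0=0$. But then $[G^*\psi]_-=0$ and $S\psi=0$, contradicting $S\succ0$. ∎

**Step 1: choice of the perturbation.** For each ground state $\phi$, let $m_\phi=\int s_\phi|\phi|^2$. First order perturbation theory for an isolated eigenvalue gives
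$$\lambda_\varepsilon=\lambda+2\varepsilon\min_\phi\langle m_\phi,\eta\rangle+O(\varepsilon^2). \tag{10}$$
Choose a ground state $\psi$ that maximizes $|m_\psi|$. By Lemma 3 and strict convexity, there is a point $z_1$ on the circle with $\psi(z_1)\ne0$ and $|s_\psi(z_1)|>|m_\psi|$. For $\eta=-s_\psi(z_1)/|s_\psi(z_1)|$, we get
$$\langle s_\psi(z_1),\eta\rangle<\min_\phi\langle m_\phi,\eta\rangle .$$
Let $h=\sum_{j=0}^mh_jz^j$ be a multiple of $\sum_{j=0}^m\operatorname{Re}(z_1^{-j})z^j$, normalized so that $\|h\psi\|=1$. As $m$ grows, $|h|^2$ concentrates at $z_1$ and $\bar z_1$. We can therefore fix $m$ and $c_0>0$ such that
$$\langle h\psi,\Delta_\eta h\zeta\rangle\le\min_\phi\langle m_\phi,\eta\rangle-c_0 . \tag{11}$$

**Step 2: the response of a nearly optimal controller.** We show that $K$ responds to $\lambda h\psi$ with approximately $h\zeta$. Random signs prevent a nonlinear controller from anticipating this disturbance.

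For $\sigma\in\{\pm1\}^{m+1}$, put $h^\sigma=\sum_j\sigma_jh_jz^j$ and apply $w^\sigma=\lambda h^\sigma\psi$. The response has the form $v^\sigma=h^\sigma\zeta+k^\sigma$ with $Gk^\sigma=0$. Since $\|w^\sigma\|^2=\lambda\|h^\sigma\zeta\|^2$, the definition of $r$ gives
$$e^\sigma:=\|v^\sigma\|^2-\|h^\sigma\zeta\|^2\le\frac r{\lambda-r}\|h^\sigma\zeta\|^2\le O(r).$$
On the other hand,
$$e^\sigma=\|k^\sigma\|^2+2\sum_j\sigma_jh_j\langle z^j\zeta,k^\sigma\rangle .$$

Write $k^\sigma=k^\sigma_{<j}+z^jk'$, where $k_{<j}^\sigma$ contains the times before $j$. Using $Gk^\sigma=0$,
$$\langle z^j\zeta,k^\sigma\rangle=\langle\psi,Gk'\rangle=-\langle z^j\psi,Gk^\sigma_{<j}\rangle .$$
By causality, this quantity depends only on $\sigma_0,\dots,\sigma_{j-1}$. The cross terms therefore cancel when we sum over signs, and $\sum_\sigma e^\sigma=\sum_\sigma\|k^\sigma\|^2$. The number of terms is fixed, and each $e^\sigma$ is at most $O(r)$. It follows that, for every $\sigma$,
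$$\|k^\sigma\|^2=O(r),\qquad|e^\sigma|=O(r).$$

**Step 3: reuse of the trajectory.** Let $v$ be the response when all signs are $+1$. Then $\|v\|^2=\lambda+O(r)$ and
$$\|G_\varepsilon v\|^2=\lambda^2+2\varepsilon\lambda\langle h\psi,\Delta_\eta h\zeta\rangle+O(\varepsilon\sqrt r+\varepsilon^2).$$
We may assume that $r$ is below a small constant. Then (2) gives
$$J(G_\varepsilon,K)^{-2}\le\lambda+2\varepsilon\langle h\psi,\Delta_\eta h\zeta\rangle+O(r+\varepsilon^2).$$
Together with (10) and (11), this yields $r_\varepsilon\ge2c_0\varepsilon-O(r+\varepsilon^2)$. ∎

### 4.2 Proof of Proposition 2

Call $(z_0,\psi,\zeta)$ a *peak* if $|z_0|=1$ and $\psi,\zeta$ are unit vectors with
$$G(z_0)^*\psi=\sqrt\lambda\,\zeta,\qquad G(z_0)\zeta=\sqrt\lambda\,\psi .$$
We require $\psi$ to be real when $z_0$ is real. The next lemma, proved in Appendix B, gives a perturbation under which the response $\zeta$ becomes sub-optimal at second order.

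**Lemma 4.** *For almost every $\theta_\star$ with $\gamma=\gamma_{\rm nc}$, there are a peak, a unit direction $\eta$, and $c_0>0$ such that $\lambda_\varepsilon\ge|G_\varepsilon(z_0)\zeta|^2+c_0\varepsilon^2$ for small $\varepsilon$.*

Let $\phi$ be the sequence $\operatorname{Re}(\psi z_0^{-t})$, truncated to $0\le t<m$ and normalized. Put $v^\circ=T^*\phi/\sqrt\lambda$. Up to boundary terms that vanish as $m\to\infty$, this is the normalized truncation of $\operatorname{Re}(\zeta z_0^{-t})$. Hence
$$\|v^\circ\|\to1,\qquad\|Gv^\circ\|^2\to\lambda,\qquad\|G_\varepsilon v^\circ\|\to|G_\varepsilon(z_0)\zeta| .$$

The response of $K$ to $w=Gv^\circ$ is $v=v^\circ+k$ with $Gk=0$. Since $v^\circ$ lies in the range of $T^*$, it is orthogonal to $k$. Thus $\|v\|\ge\|v^\circ\|$ and $\|k\|^2\le r/(\lambda-r)+o(1)$. Applying (2) and letting $m\to\infty$, we find
$$J(G_\varepsilon,K)^{-1}\le|G_\varepsilon(z_0)\zeta|+O(\varepsilon\sqrt r).$$
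Lemma 4 now gives $r_\varepsilon\ge c_0\varepsilon^2-O(\varepsilon\sqrt r)\ge c_0\varepsilon^2/2-O(r)$. ∎

## 5 Related Work

For quadratic costs, the analysis of [17] has been sharpened considerably. Simchowitz and Foster [19] improved the perturbation bounds and proved regret lower bounds. Wagenmaker et al. [21] showed that certainty equivalence is instance optimal. Lee et al. [13] gave asymptotically tight lower bounds for partially observed LQ control. These analyses use smoothness of the cost.

For $\mathcal H_\infty$ costs, the linear bound (5) is the usual small gain estimate. Arguments of this kind underlie the finite sample guarantees for robust synthesis of Dean et al. [6] and Boczar et al. [5]. Tu et al. [20] proved lower bounds for estimating the $\mathcal H_\infty$ norm of a system, which is a different task from finding a nearly optimal controller. We know of no earlier characterization of the optimal rate for the $\mathcal H_\infty$ sub-optimality gap.

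The tools we use for known plants are classical. That a maximizing vector forces an optimal solution to have constant modulus goes back to Sarason [18] in the interpolation setting. Spectral descriptions of the optimal cost by Toeplitz and Hankel operators appear in Jonckheere and Verma [11]. Gahinet [9] studied the dependence of the Riccati solution on the level $g$. Khargonekar and Poolla [12] showed that nonlinear, time-varying controllers do not improve the cost for a known plant. Hassibi et al. [10] treat the noncausal benchmark.

Systems on which the frequency-wise least squares bound is attained were studied by Lidström and Rantzer [16], Lidström et al. [15], and Bergeling et al. [3], who found optimal controllers in closed form. The condition $A^2+BB^\top\prec A$ for symmetric $A$ in [15] reduces to the interior of one of our two discs in the scalar case. Our results show that attaining this bound also decides the statistical rate.

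## 6 Conclusion

Fast rates for $\mathcal H_\infty$ control are possible on an open set of systems and impossible on another. Comparing the causal and noncausal optimal costs decides the question almost everywhere, and certainty equivalence achieves the fast rate at almost every system that admits one.

Several questions remain. We have not classified the rates on the exceptional null set, and the constants in Theorem 1 are not explicit. The quadratic lower bound is proved only for state feedback. General four-block problems and the $\mathcal L_1$ part of the question in [17] are not treated here.

## A Proof of Lemma 2

We may assume that $A$ is invertible. Then (1) keeps $\Lambda^{-1}$ bounded as $g\downarrow\gamma$. So (1) also holds in the limit, with $\Lambda\succ0$ and $P\succ Q$.

If $E$ is singular, then $\lambda=\|P\|^{-1}$. Hence, for some orthogonal matrix $U$,
$$\Lambda=P^{-1}-\|P\|^{-1}I+BR^{-1}B^\top,\qquad A=\Lambda^{1/2}U(P-Q)^{1/2}.$$
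The triples $(P,B,U)$ with $P\succ Q$ and $\Lambda\succ0$ form a manifold of dimension $n^2+nd$. The map from these triples to $(A,B)$ is semialgebraic, so it does not increase dimension. It therefore suffices to show that $F=\Lambda^{-1}AP^{-1}$ has no eigenvalue of modulus one for almost every triple.

The matrix $F$ is similar to $UZ$, where $Z=(P-Q)^{1/2}P^{-1}\Lambda^{-1/2}$. Under the scaling $(P,B)\mapsto(sP,B/\sqrt s)$, the matrix $\Lambda$ becomes $\Lambda/s$, and $Z^\top Z$ becomes
$$\Lambda^{-1/2}P^{-1}(P-Q/s)P^{-1}\Lambda^{-1/2}.$$
Every singular value $\sigma_i$ of $Z$ is thus strictly increasing in $s$. By Fubini's theorem, for almost every $(P,B)$, no product $\sigma_i\sigma_j$ equals one.

Fix such a pair. Each component of the orthogonal group contains a matrix $U$ for which $UZ$ has eigenvalues $\pm\sigma_i$. Hence the polynomial $\det(I-UZ\otimes UZ)$ does not vanish identically on either component, and it is nonzero for almost every $U$. An eigenvalue of modulus one would make it vanish, since its conjugate is also an eigenvalue. ∎

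## B Proof of Lemma 4

The set $\{\gamma=\gamma_{\rm nc}\}$ is semialgebraic, so almost every point of it is interior. On its interior,
$$\lambda(\theta)=\min_{|z|=1,\ |\psi|=1}|G(z)^*\psi|^2 .$$
The variable $\mu=(z,\psi\psi^*)$ ranges over a compact manifold of dimension $2n-1$.

Choose a semialgebraic minimizer $\mu(\theta)$, using definable choice [7]. Take $\psi$ real and $z=\pm1$ whenever some minimizer has real $\psi$. This is possible because the objective is then affine in $\operatorname{Re}z$. Otherwise $z$ is not real, since a real symmetric matrix has real eigenvectors. With $\zeta=G(z)^*\psi/\sqrt\lambda$, we obtain a peak.

After discarding a null set, we may assume that $\mu$ is analytic near $\theta_\star$. We may also assume that each semialgebraic condition used below holds either everywhere or nowhere near $\theta_\star$.

Identify a direction $\eta$ with the real matrix $\Delta$ by which it changes $G_1$. Let $\mathcal N$ be the kernel of the derivative of $\mu$ at $\theta_\star$. For $\Delta\in\mathcal N$, the minimizer moves by $O(\varepsilon^2)$. Stationarity at the new minimizer gives $\lambda_\varepsilon=|G_\varepsilon(z_0)^*\psi|^2+O(\varepsilon^4)$. The terms linear in $\varepsilon$ in $|G_\varepsilon(z_0)^*\psi|^2$ and $|G_\varepsilon(z_0)\zeta|^2$ agree. Hence
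$$\lambda_\varepsilon-|G_\varepsilon(z_0)\zeta|^2=\varepsilon^2\mathcal Q(\Delta)+O(\varepsilon^4),\qquad\mathcal Q(\Delta)=|\Delta^\top\psi|^2-|\Delta\zeta|^2 .$$
We must find $\Delta\in\mathcal N$ with $\mathcal Q(\Delta)>0$. One exists if $\mathcal Q$ has more positive eigenvalues than the codimension of $\mathcal N$.

Let $(p_i,e_i)$ and $(q_j,f_j)$ be orthonormal eigenpairs of $\operatorname{Re}\psi\psi^*$ and $\operatorname{Re}\zeta\zeta^*$, in decreasing order. Then $p_1+p_2=q_1+q_2=1$, all other eigenvalues vanish, and
$$\mathcal Q(\Delta)=\sum_{i=1}^n\sum_{j=1}^{n+d}(p_i-q_j)(e_i^\top\Delta f_j)^2 .$$

If $\psi$ is real, then $\operatorname{codim}\mathcal N\le n-1$. Also $p_1=q_1=1$, so there are $n+d-1\ge n$ positive eigenvalues, and we are done.

Otherwise $p_2>0$ and $\operatorname{codim}\mathcal N\le2n-1$. The pairs with $i\le2<j$ give $2(n+d-2)\ge2n-2$ positive eigenvalues. There are three cases.

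**Case $p_1\ne q_1$.** Two of the pairs with $i,j\le2$ are also positive. This gives at least $2n$ positive eigenvalues.

**Case $p_1=q_1=1/2$.** Here $\psi^\top\psi=0$ near $\theta_\star$. This confines $\mu$ to a submanifold of codimension two, so $\operatorname{codim}\mathcal N\le2n-3$.

**Case $p_1=q_1>1/2$.** The pair $(1,2)$ is positive, so the positive eigenvectors span a space $V_+$ of dimension at least $2n-1$. Let $V_0$ be the span of the null vectors $e_1f_1^\top$ and $e_2f_2^\top$. Suppose that $\mathcal Q\le0$ on $\mathcal N$. Then $\mathcal N\cap(V_+\oplus V_0)$ lies in $V_0$ and has dimension at least two. Hence $V_0\subseteq\mathcal N$.

Choose the phase of $\psi$ and the signs of the eigenvectors so that
$$\psi=\sqrt{p_1}\,e_1+i\sqrt{p_2}\,e_2,\qquad\zeta=e^{i\varphi}(\sqrt{p_1}\,f_1+i\sqrt{p_2}\,f_2),$$
and put $\omega=\bar z_0e^{-i\varphi}$.

Stationarity in $z$ gives $\operatorname{Im}(\psi^*G_0G(z)^*\psi)=0$ at the selected minimizer, for all nearby $\theta$. Differentiating along $e_1f_1^\top+e_2f_2^\top\in\mathcal N$ yields $\operatorname{Im}(\omega\,\psi^*G_0\zeta)=0$. By (6), $F\psi=\bar z_0\psi$, and so $\sqrt\lambda\,\psi^*G_0\zeta=\psi^*P^{-1}\psi>0$. Therefore $\omega=\pm1$.

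Along $e_1f_1^\top\in\mathcal N$, the vector $G(z)^*\psi$ is, up to phase and to first order,
$$(\sqrt\lambda+\varepsilon\omega)\sqrt{p_1}\,f_1+i\sqrt{\lambda p_2}\,f_2 .$$
Thus $q_1$ has a nonzero derivative in this direction, while $p_1$ has derivative zero. This contradicts $p_1=q_1$ near $\theta_\star$. ∎

## C Proofs for Output Feedback

### C.1 Proof of Theorem 2

The hypothesis gives $\varepsilon\gamma(G)\le1/\sqrt{52}$. Hence $\varepsilon\gamma(\hat G)<1$, and (4) applies.

Fix a point of the circle where (9) holds, and a unit vector $\psi$. Split $\psi=\psi_1+\psi_2$, where
$$\psi_1=\delta(\hat S+\delta I)^{-1}\psi,\qquad\psi_2=\hat S\psi_1/\delta .$$
Note that $|\psi_1|\le1$ and $\hat G\Pi\hat G^*=(\Phi^*\Phi)^{-1}$. Write $\Pi^\perp=I-\Pi$. Condition (9) says that $\hat G\Pi^\perp\hat G^*\preceq\hat S^2(\hat S+\delta I)^{-1}$, and it gives
$$\psi^*(\hat G\Pi\hat G^*-\hat\lambda I)\psi\ge\psi_1^*\hat S\psi_1+\delta|\psi_2|^2,\qquad|\Pi^\perp\hat G^*\psi_1|\le\sqrt\delta\,|\psi_2| .$$

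Put $M=G\Pi G^*-\hat G\Pi\hat G^*-(\lambda-\hat\lambda)I$. The spectral formula for $\lambda$ gives $|\lambda-\hat\lambda|\le2\Gamma\varepsilon$. Thus $\|M\|\le4\Gamma\varepsilon$, and
$$\psi^*M\psi\ge\psi_1^*M\psi_1-8\Gamma\varepsilon|\psi_2| .$$
Since $S\succeq0$, we also have
$$\psi_1^*(\hat S+M)\psi_1=\psi_1^*S\psi_1+|\Pi^\perp\hat G^*\psi_1|^2-|\Pi^\perp G^*\psi_1|^2\ge-2\varepsilon\sqrt\delta\,|\psi_2|-\varepsilon^2 .$$
Combining these estimates and using $\delta\le1\le\Gamma$,
$$\psi^*(G\Pi G^*-\lambda I)\psi\ge\delta|\psi_2|^2-10\Gamma\varepsilon|\psi_2|-\varepsilon^2\ge-26\Gamma^2\varepsilon^2/\delta .$$
By (4), $r\le26\Gamma^2\varepsilon^2/\delta\le\lambda/2$. The bound $\operatorname{gap}\le\gamma^3r$ finishes the proof. ∎

### C.2 Proof of Theorem 3(a)

We first derive a finite dimensional formula for $\kappa$. Let $X$ solve
$$X=A_0XA_0^\top+L_0L_0^\top+B_0B_0^\top .$$
By (8),
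$$\|[G^*\psi]_-\|=|X^{1/2}\mathcal O\psi|,\qquad\mathcal O\psi=\sum_{t\ge0}(A_0^\top)^tC_0^\top\psi_t .$$
Let $\Sigma\succeq0$ be a bounded weight on the circle with integrable $\log\det\Sigma$. Write $\Sigma=W^*W$, where $W$ is outer and $W(0)\succ0$.

The map $\mathcal O_Wf=\mathcal O(W^{-1}f)$ is bounded on $\mathcal H_2$, by Cauchy's estimates on a circle of radius $\rho_0\in(\rho(A_0),1)$. Since $W\mathcal H_2$ is dense in $\mathcal H_2$, the least $k$ for which $\|[G^*\psi]_-\|^2\le k\int\psi^*\Sigma\psi$ holds for all $\psi$ is
$$k(\theta,\Sigma)=\lambda_{\max}(Z^{1/2}XZ^{1/2}),\qquad Z=\mathcal O_W\mathcal O_W^* . \tag{12}$$

Now let $\theta_j\to\theta_\star$ and $\delta_j\downarrow0$, and put $\Sigma_j=S_j^2(S_j+\delta_jI)^{-1}$. Then $\Sigma_j\to S_\star$ uniformly.

The functions $\det S_j$ and $\det(S_j+\delta_jI)$ are ratios of trigonometric polynomials of bounded degree. Their numerators and denominators converge to nonzero limits. By Jensen's formula and continuity of roots, $f\mapsto\int\log|f|$ is continuous on nonzero polynomials of bounded degree. Therefore
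$$\int\log\det\Sigma_j=2\int\log\det S_j-\int\log\det(S_j+\delta_jI)\longrightarrow\int\log\det S_\star .$$
The integrands are uniformly bounded above and converge almost everywhere. By Scheffé's lemma, they converge in $L^1$.

If spectral densities and their log determinants both converge in $L^1$, then the normalized outer factors converge in $\mathcal H_2$ [1, 8]. Hence $W_j^{-1}\to W_\star^{-1}$ uniformly on $|z|=\rho_0$. Cauchy's estimates and (12) give
$$k(\theta_j,\Sigma_j)\to\kappa(\theta_\star)<1 .$$

For large $j$, identity (3) therefore yields
$$\|T_{G_j}^*\psi\|^2\ge\int\psi^*\big(\lambda_jI+\delta_jS_j(S_j+\delta_jI)^{-1}\big)\psi .$$
The weight on the right is rational and positive definite, so it equals $VV^*$ with $V,V^{-1}\in\mathcal H_\infty$. The right side is then at least $\|T_V^*\psi\|^2$. Leech's theorem gives $\Psi$ with $G_j\Psi=V$ and $\|\Psi\|_\infty\le1$. The right inverse $\Phi=\Psi V^{-1}$ is $\delta_j$-matched.

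The sequences were arbitrary, so $\delta(\theta)$ is bounded away from zero near $\theta_\star$. Theorem 2 now gives the quadratic bound. Finally, $\delta(\theta)>0$ forces $\gamma=\gamma_{\rm nc}$. Otherwise $S\succ0$ on the circle, and (9) would give a controller with cost below $\gamma$. ∎

### C.3 Proof of Theorem 3(c)

We use the coordinates in (8), in which $A=A_0-L_0D_0^{-1}C_0$. Multiplying $D_0$ and $L_0$ on the right by a common orthogonal matrix preserves $\gamma$, $\gamma_{\rm nc}$, $S$, and $\kappa$. We may therefore restrict to $D_0\succ0$.

First, $\det S\not\equiv0$ almost everywhere. Indeed, $\det S\equiv0$ forces $G(1)G(1)^\top$ and $G(-1)G(-1)^\top$ to share an eigenvalue. The resultant of their characteristic polynomials is a rational function of the parameters, so it suffices to find one point where it is nonzero. Take $A_0=I/2$, $L_0=0$, $C_0B_0=\mathbf 1e_1^\top$, and $D_0$ diagonal with distinct entries. The two matrices are $D_0^2+t\mathbf 1\mathbf 1^\top$ for $t=4$ and $t=4/9$, and their eigenvalues strictly interlace.

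After discarding another null set, $(A,B_0)$ is controllable, and $A$ has distinct eigenvalues $\mu_i$ with $\mu_i\mu_j\ne1$ for all $i,j$. It remains to show that the set $\mathcal C=\{\gamma=\gamma_{\rm nc},\ \kappa=1\}$ is null among these parameters.

The Fourier coefficients of $GG^*$ are $M_0$ at index zero and $C_0A_0^{k-1}M_1$ at index $k\ge1$, where
$$M_0=D_0^2+C_0XC_0^\top,\qquad M_1=L_0D_0+A_0XC_0^\top .$$
Eliminating $D_0$ and $L_0$ from the equation for $X$ gives
$$X=A_0XA_0^\top+(M_1-A_0XC_0^\top)(M_0-C_0XC_0^\top)^{-1}(M_1-A_0XC_0^\top)^\top+B_0B_0^\top .$$
The derivative of the right side with respect to $X$ is $\dot X\mapsto A\dot XA^\top$. Since $\mu_i\mu_j\ne1$, the implicit function theorem recovers $X$, and hence $D_0$ and $L_0$, smoothly from $(A_0,C_0,M_0,M_1,B_0)$. These variables are therefore local coordinates. When only $B_0$ varies,
$$\dot X-A\dot XA^\top=\dot B_0B_0^\top+B_0\dot B_0^\top . \tag{13}$$

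Suppose that $\mathcal C$ has positive measure. By Fubini's theorem, some slice of $\mathcal C$ with $(A_0,C_0,M_0,M_1)$ fixed has positive measure in $B_0$. On this slice, $S=GG^*-\gamma_{\rm nc}^{-2}I$ is fixed. So is the matrix $Z$ in (12) for $\Sigma=S$.

Take a density point of the slice. Let $e$ be a real unit top eigenvector of $Z^{1/2}XZ^{1/2}$ there, and put $\xi=Z^{1/2}e$. Then $\xi^\top X\xi\le1$ on the slice, with equality at the density point. Its gradient in $B_0$ must vanish at that point. By (13),
$$\Theta B_0=0,\qquad\text{where }\ \Theta-A^\top\Theta A=\xi\xi^\top .$$

Let $a_i$ be eigenvectors of $A$. Write $\xi_i=\xi^\top a_i$ and $B_0=\sum_ja_jb_j^\top$. Controllability gives $b_j\ne0$ for all $j$. The equation $\Theta B_0=0$ becomes
$$\xi_i\sum_j\frac{\xi_jb_j}{1-\mu_i\mu_j}=0\qquad\text{for all }i.$$
The index set $\{i:\xi_i\ne0\}$ is nonempty, because $\xi^\top X\xi=1$. On this set, the Cauchy matrix $\big((1-\mu_i\mu_j)^{-1}\big)$ is invertible, because the $\mu_i$ are distinct. Hence $\xi_jb_j=0$ for every $j$ in the set, a contradiction. ∎
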